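\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\eqdef}{\vcentcolon=}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\abs}[1]{\left| #1 \right|}
\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sat}{sat}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Weierstrass and Jackson Theorems\\ for Measure Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \textsl{measure control} assigns to each probability measure on $\R^n$ a joint
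law of state and control. The well-posedness theory of such controls requires
Lipschitz continuity for a pseudo distance $\WW$ that only sees optimal transport
plans. For a compact control set, we ask which measure controls can be
approximated by $\WW$-Lipschitz ones, uniformly over the measures supported in a
fixed cube, and at what rate.

For $n\ge2$ the approximable controls are exactly the uniformly $\WW$-continuous
ones, and also exactly those that are continuous for the adapted Wasserstein
distance. Plain $\WW$-continuity is not enough, although it suffices on compact
sets of atomless measures. For $n\ge3$ and $0<\alpha<1$, an $\alpha$-H\"older
control lies within $O\big(L^{-\alpha/((n+1)(1-\alpha))}\big)$ of a control with
Lipschitz constant $L$. For $n=2$ the same holds up to a logarithmic factor. The
exponent is optimal in the worst case over controls and compact control sets, and
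for $\alpha=1/2$ already when the control set is an interval. For $n=1$, even
uniform $\WW$-continuity does not imply approximability.

\medskip
\noindent\textbf{MSC~2020:} 34H05, 35R06, 41A25, 49Q22.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In finite dimensional control theory, one passes from continuous to Lipschitz
relaxed feedbacks by mollification. On a compact set, every continuous relaxed
feedback is a uniform limit of Lipschitz ones, and an $\alpha$-H\"older one lies
within $O(L^{-\alpha/(1-\alpha)})$ of one with Lipschitz constant $L$. These are
elementary forms of the theorems of Weierstrass and Jackson, and they quantify the
gain needed to replace a rough feedback by a well-posed one. When the state is
uncertain, or describes a population, it is a probability measure, and the
feedback may depend on the whole measure.

Feedbacks of this kind are the \textsl{measure controls} of~\cite{DMRP}, built on
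the measure differential equations of~\cite{Piccoli}. Garavello, Gong and
Piccoli~\cite{GGP} measure their regularity by a pseudo distance $\WW$, which
compares the controls along plans that are optimal for the states. They obtain
solutions for $\WW$-continuous controls and a Lipschitz semigroup for
$\WW$-Lipschitz controls. Their stability theorem concerns sequences with a common
Lipschitz constant such that $\sup_\mu\WW(\tilde u_k[\mu],\tilde u[\mu])\to0$.
We ask what happens when the constants are allowed to grow:
\emph{which measure controls are limits of $\WW$-Lipschitz ones, and how fast must
the Lipschitz constants increase?} The usual arguments do not apply, because $\WW$
has no triangle inequality. In fact, continuity on a compact set turns out not to
imply uniform continuity.

Several works are related to this question. The closest in method is~\cite{CSS},
which shows, for the quadratic cost, that dissipativity of a continuous
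deterministic field along optimal plans extends to all plans. The argument cuts a
plan between discrete measures into optimal pieces, avoiding collisions in
dimension at least two. The number of pieces is not controlled, which is harmless
for additive estimates but rules out a H\"older modulus. Further,
\cite{GM} identifies the intrinsic and the Lagrangian notions of $C^{1,1}$
functions of a measure; \cite{LS} studies the regularity of pushforward
representations of maps between spaces of measures; and \cite{BBBE,Eder,PP}
develop the adapted Wasserstein topology, which comes from stochastic
optimization. Lipschitz approximation of maps between Banach spaces, and the
obstructions to it, are treated in~\cite{BL,JL}. We know of no earlier
characterization or rate for the approximation of measure controls.

Our contributions concern measures supported in $Q=[0,1]^n$ and a compact control
set. The starting point is that, for $n\ge2$, a generic discrete plan is the
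composition of $2n$ plans, each of them uniquely optimal and no more expensive than
the original one. Hence every concave modulus of continuity passes from optimal
plans to all plans (Theorem~\ref{thm:plans}). We deduce that a sampling operator of
Bernstein type approximates an $\alpha$-H\"older control with error
\begin{equation*}
  O\Big(L^{-\frac{\alpha}{(n+1)(1-\alpha)}}\Big)
\end{equation*}
if $n\ge3$, with an additional logarithm if $n=2$ (Theorem~\ref{thm:jackson}). The
classical exponent is thus divided by $n+1$. This loss cannot be avoided for
general compact control sets, nor for an interval when $\alpha=1/2$
(Theorems~\ref{thm:lower} and~\ref{thm:scalar}). The restriction to a bounded set
of states is also necessary (Corollary~\ref{cor:global}).

For $n\ge2$ we then identify the closure of the $\WW$-Lipschitz controls. It
consists of the controls that are continuous for the adapted Wasserstein distance
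(Theorem~\ref{thm:closure}). Unless the control set is a point, they are nowhere
dense among the $\WW$-continuous ones (Proposition~\ref{prop:nowhere}), and the
obstruction is located at measures with atoms (Theorem~\ref{thm:atomless}). On the
line the picture changes: some uniformly $\WW$-continuous controls cannot be
approximated at all (Theorem~\ref{thm:line}). We do not decide whether the
logarithm is needed for $n=2$. We also leave open the best exponent for finite
dimensional control sets when $\alpha\neq1/2$, and the description of the closure
for $n=1$.

The plan is the following. Section~\ref{sec:controls} contains the definitions, and
Section~\ref{sec:plans} the passage from optimal to arbitrary plans.
Sections~\ref{sec:jackson} and~\ref{sec:lower} give the upper and the lower bounds
on the rate. The closure is described in Section~\ref{sec:closure}, atomless
measures are treated in Section~\ref{sec:atomless}, and the line in
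Section~\ref{sec:line}. Appendix~\ref{sec:Wasserstein} collects the notation and
the facts from optimal transport that we use.

\section{Measure Controls}
\label{sec:controls}

In this section we recall the setting of~\cite{GGP} and formulate the
approximation problem. The distances $W$ on $\PP_c(\R^n)$ and $W_U$ on $\PP(U)$,
the cost $c(\gamma)$ of a plan and the pseudo distance $\WW$ are defined in
Appendix~\ref{sec:Wasserstein}. We write $Q\eqdef[0,1]^n$, denote by $\Pi$ the
nearest point projection onto $Q$, and set $\sat(s)\eqdef\max\{-1,\min\{1,s\}\}$.
The following assumption is in force throughout.
\begin{enumerate}[label=\textbf{(H)},align=left]
  \item The control set $(U,d_U)$ is a compact metric space.
\end{enumerate}

\subsection{Regularity of Measure Controls}

\begin{definition}
  A measure control is a map $\tilde u\colon\PP_c(\R^n)\to\PP(\R^n\times U)$ such
  that $\tilde u[\mu]$ has first marginal $\mu$ for every $\mu$.
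\end{definition}

In~\cite{GGP} the map is defined on all of $\PP(\R^n)$, but its regularity is only
tested on $\PP_c(\R^n)$, so the remaining values are irrelevant here. By
disintegration we write $\tilde u[\mu]=\mu\otimes\kappa^\mu$, where
$x\mapsto\kappa^\mu_x\in\PP(U)$ is a Borel kernel, determined $\mu$-a.e. For a
second measure control $\tilde v$ we write $\tilde v[\mu]=\mu\otimes\beta^\mu$.

A \textsl{modulus} is a continuous, concave, nondecreasing function
$\omega\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The ratio
$\omega(t)/t$ is then nonincreasing, so that
\begin{equation}
  \label{eq:modulus}
  \min\{1,t/s\}\le\frac{\omega(t)}{\omega(s)}\le\max\{1,t/s\}
  \qquad\text{for } t\ge0,\ s>0.
\end{equation}

\begin{definition}
  Let $\tilde u$ be a measure control.
  \begin{enumerate}
    \item $\tilde u$ is $\WW$-continuous if $W(\mu_k,\mu)\to0$ in $\PP_c(\R^n)$
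      implies $\WW(\tilde u[\mu_k],\tilde u[\mu])\to0$.
    \item $\tilde u$ is $\WW$-Lipschitz with constant $L>0$ if
      $\WW(\tilde u[\mu],\tilde u[\nu])\le L\,W(\mu,\nu)$ for all
      $\mu,\nu\in\PP_c(\R^n)$.
    \item $\tilde u$ has modulus $\omega$ on $Q$ if
      $\WW(\tilde u[\mu],\tilde u[\nu])\le\omega(W(\mu,\nu))$ for all
      $\mu,\nu\in\PP(Q)$. It is uniformly $\WW$-continuous on $Q$ if it has some
      modulus on $Q$, and $\alpha$-H\"older on $Q$ if one can take
      $\omega(t)=Ht^\alpha$.
  \end{enumerate}
\end{definition}

The first two notions are those of~\cite{GGP}. Since $\WW\le\diam U$, taking a
concave majorant shows that uniform $\WW$-continuity agrees with its usual
$\varepsilon$--$\delta$ formulation.

\subsection{The Approximation Problem}

\begin{definition}
  For measure controls $\tilde u,\tilde v$ and $L>0$, set
  \begin{align*}
    d_Q(\tilde u,\tilde v)&\eqdef\sup_{\mu\in\PP(Q)}\WW(\tilde u[\mu],\tilde v[\mu]),\\
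    E(\tilde u,L)&\eqdef\inf\left\{d_Q(\tilde u,\tilde v)\colon
    \tilde v\text{ is $\WW$-Lipschitz with constant }L\right\}.
  \end{align*}
  We call $\tilde u$ approximable if $E(\tilde u,L)\to0$ as $L\to\infty$.
\end{definition}

By Lemma~\ref{lem:basic},
\begin{equation}
  \label{eq:dQ}
  d_Q(\tilde u,\tilde v)=\sup_{\mu\in\PP(Q)}\int W_U(\kappa^\mu_x,\beta^\mu_x)\dd\mu(x),
\end{equation}
so $d_Q$ is a pseudometric. For a plan $\gamma\in\TT(\mu,\nu)$, not necessarily
optimal, define
\begin{equation*}
  \Delta_{\tilde u}(\gamma)\eqdef\int W_U(\kappa^\mu_x,\kappa^\nu_y)\dd\gamma(x,y).
\end{equation*}
If $\mu,\nu\in\PP(Q)$, then~\eqref{eq:dQ} gives
\begin{equation}
  \label{eq:Delta-dQ}
  \Delta_{\tilde u}(\gamma)\le\Delta_{\tilde v}(\gamma)+2\,d_Q(\tilde u,\tilde v).
\end{equation}
The \textsl{adapted Wasserstein distance}~\cite{BBBE,PP} between two values of
$\tilde u$ is
\begin{equation*}
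  AW(\tilde u[\mu],\tilde u[\nu])\eqdef
  \inf_{\gamma\in\TT(\mu,\nu)}\big\{c(\gamma)+\Delta_{\tilde u}(\gamma)\big\}.
\end{equation*}

\begin{remark}
  Given a control system $f\colon\R^n\times U\to T\R^n$, a measure control drives
  the equation $\dot\mu=f_\#\tilde u[\mu]$. Our statements do not involve $f$.
  When $U$ is a closed ball of $\R^n$ and $f(x,u)=(x,u)$, measure controls are the
  measure vector fields of~\cite{Piccoli} with velocities in $U$.
\end{remark}

\section{From Optimal Plans to Arbitrary Plans}
\label{sec:plans}

In this section we show that, in dimension at least two, a modulus for $\WW$
controls the kernels along every plan.

\begin{theorem}
  \label{thm:plans}
  Assume $n\ge2$, and let $\tilde u$ have modulus $\omega$ on $Q$. Then, for all
  $\mu,\nu\in\PP(Q)$ and all $\gamma\in\TT(\mu,\nu)$,
  \begin{equation}
    \label{eq:plans}
    \Delta_{\tilde u}(\gamma)\le2n\,\omega(c(\gamma)).
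  \end{equation}
\end{theorem}

\begin{proof}
  Call $(x^1,\dots,x^N)\in Q^N$ \textsl{generic} if, for each
  $l\in\{1,\dots,n\}$, the coordinates $x^1_l,\dots,x^N_l$ are pairwise distinct.

  \medskip\noindent
  \textbf{Step 1: generic discrete plans.}
  Let $\gamma=\frac1N\sum_i\delta_{(x^i,y^i)}$, with $(x^i)$ and $(y^i)$ generic.
  We pass from $(x^i)$ to $(y^i)$ in $2n$ moves. For $l=1,\dots,n$ in turn, first
  raise the $l$-th coordinate of every point from $x^i_l$ to
  $\max\{x^i_l,y^i_l\}$, and then lower it to $y^i_l$. All the points stay in $Q$.

  Consider one move, from $(a^i)$ to $(b^i)$. There is $e\in\{e_l,-e_l\}$ such that
  $b^i-a^i$ is a nonnegative multiple of $e$ for every $i$. Let $\lambda,\lambda'$
  be the two empirical measures. Every $\eta\in\TT(\lambda,\lambda')$ satisfies
  \begin{equation*}
    c(\eta)\ge\int(y-x)\cdot e\dd\eta(x,y)=\frac1N\sum_i|b^i-a^i|,
  \end{equation*}
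  and equality forces $y-x$ to be parallel to $e$ for $\eta$-a.e.\ $(x,y)$. Since
  $n\ge2$, there is an index $l'\ne l$, and the numbers $a^i_{l'}=b^i_{l'}$ are
  pairwise distinct. Hence $a^i\mapsto b^i$ is injective and induces the only
  optimal plan. Its cost is at most $c(\gamma)$. By Lemma~\ref{lem:basic},
  \begin{equation*}
    \frac1N\sum_iW_U\big(\kappa^\lambda_{a^i},\kappa^{\lambda'}_{b^i}\big)
    =\WW(\tilde u[\lambda],\tilde u[\lambda'])\le\omega(c(\gamma)).
  \end{equation*}
  Adding these $2n$ inequalities and using the triangle inequality for $W_U$, we
  obtain~\eqref{eq:plans}.

  \medskip\noindent
  \textbf{Step 2: averages on cells.}
  Now let $\gamma$ be arbitrary. Choose plans $\gamma_N$ as in Step~1, with
  marginals $\mu_N,\nu_N$, that converge weakly to $\gamma$. Fix $r>0$ and a finite
  partition of $Q$ into boxes of diameter at most $r$, whose boundaries relative to
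  $Q$ are $(\mu+\nu)$-null. Let $C(x)$ be the box containing $x$. For
  $\lambda\in\PP(Q)$ and a box $C$ with $\lambda(C)>0$, put
  $\kappa^\lambda_C\eqdef\tilde u[\lambda](C\times\cdot)/\lambda(C)$.

  Let $x^1,\dots,x^N$ be the atoms of $\mu_N$, and let $\pi$ be uniformly
  distributed among the permutations with $C(x^{\pi(i)})=C(x^i)$ for all $i$.
  Step~1 applies to the plan $\frac1N\sum_i\delta_{(x^i,x^{\pi(i)})}$, whose cost
  is at most $r$. Averaging over $\pi$ and using~\eqref{eq:convex}, we get
  \begin{equation*}
    \int W_U\big(\kappa^{\mu_N}_x,\kappa^{\mu_N}_{C(x)}\big)\dd\mu_N(x)\le2n\,\omega(r).
  \end{equation*}
  The same holds for $\nu_N$. Together with Step~1 for $\gamma_N$, this yields
  \begin{equation*}
    \sum_{C,C'}\gamma_N(C\times C')\,W_U\big(\kappa^{\mu_N}_C,\kappa^{\nu_N}_{C'}\big)
    \le2n\,\omega(c(\gamma_N))+4n\,\omega(r).
  \end{equation*}

  \medskip\noindent
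  \textbf{Step 3: passage to the limit.}
  By Lemma~\ref{lem:basic}, $\tilde u[\mu_N]\to\tilde u[\mu]$ and
  $\tilde u[\nu_N]\to\tilde u[\nu]$ weakly. Thus every term above with
  $\gamma(C\times C')>0$ converges, and the others are nonnegative. Hence
  \begin{equation}
    \label{eq:cells}
    \int W_U\big(\kappa^\mu_{C(x)},\kappa^\nu_{C(y)}\big)\dd\gamma(x,y)
    \le2n\,\omega(c(\gamma))+4n\,\omega(r).
  \end{equation}
  The plan $\eta_r\eqdef\sum_{\mu(C)>0}\mu|_C\otimes\mu|_C/\mu(C)$ belongs to
  $\TT(\mu,\mu)$ and has cost at most $r$. By~\eqref{eq:convex} and
  Lemma~\ref{lem:Lusin},
  \begin{equation*}
    \int W_U\big(\kappa^\mu_x,\kappa^\mu_{C(x)}\big)\dd\mu(x)
    \le\Delta_{\tilde u}(\eta_r)\longrightarrow0\qquad\text{as }r\to0,
  \end{equation*}
  and likewise for $\nu$. Letting $r\to0$ in~\eqref{eq:cells}
  gives~\eqref{eq:plans}.
\end{proof}

\section{Jackson-type Theorem for Measure Controls}
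\label{sec:jackson}

In this section we construct the approximating controls. As in Bernstein's proof of
the Weierstrass theorem, the construction is by sampling. An agent at $x$ draws
$N-1$ other agents from $\mu$, rounds all the positions to a lattice, and uses the
control that $\tilde u$ prescribes for the resulting empirical measure.

\begin{theorem}
  \label{thm:jackson}
  Assume $n\ge2$. There is a constant $C$, depending only on $n$, with the following
  property. If $\tilde u$ has modulus $\omega$ on $Q$ and $m\ge2$ is an integer,
  then
  \begin{equation*}
    E\Big(\tilde u,\,C\,\frac{\omega(h)}h\Big)\le C\,\omega\Big(\frac1m\Big),
    \qquad\text{where}\quad
    h\eqdef\begin{cases}
      m^{-(n+1)}&\text{if }n\ge3,\\
      m^{-3}\lceil\log m\rceil^{-1}&\text{if }n=2.
    \end{cases}
  \end{equation*}
\end{theorem}

\begin{proof}
  Let $N$ be the integer such that $h=1/(mN)$. By~\eqref{eq:empirical}, the mean
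  sampling error satisfies $\delta_N\le C/m$.

  \medskip\noindent
  \textbf{Step 1: definition of $\tilde v$.}
  Let $\Lambda\eqdef Q\cap m^{-1}\mathbb Z^n$. For $x\in\R^n$ and $\xi\in[0,1)^n$
  set $R(x,\xi)\eqdef m^{-1}\lfloor m\,\Pi(x)+\xi\rfloor\in\Lambda$, where the
  integer part is taken coordinatewise. If $\xi$ is uniformly distributed, each
  coordinate of $R(x,\xi)$ is an unbiased rounding of the corresponding coordinate
  of $\Pi(x)$, and is monotone in it. Therefore
  \begin{equation}
    \label{eq:rounding}
    |R(x,\xi)-\Pi(x)|\le\frac{\sqrt n}m,\qquad
    \EE\,|R(x,\xi)-R(y,\xi)|\le\sqrt n\,|x-y|.
  \end{equation}
  For $z\in\Lambda^N$ put $\lambda(z)\eqdef\frac1N\sum_i\delta_{z_i}$ and
  $k_i(z)\eqdef\kappa^{\lambda(z)}_{z_i}$. Given $\mu\in\PP_c(\R^n)$, take
  independent random variables $X_1,\dots,X_N$ with law $\mu$ and
  $\xi_1,\dots,\xi_N$ uniform in $[0,1)^n$. Define
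  $\tilde v[\mu]\eqdef\mu\otimes\beta^\mu$, where
  \begin{equation*}
    \beta^\mu_x\eqdef\EE\,k_1\big(R(x,\xi_1),R(X_2,\xi_2),\dots,R(X_N,\xi_N)\big).
  \end{equation*}
  We write $Z_i\eqdef R(X_i,\xi_i)$ and $Z\eqdef(Z_1,\dots,Z_N)$.

  \medskip\noindent
  \textbf{Step 2: the Lipschitz constant.}
  Let $\gamma$ be an optimal plan between $\mu,\nu\in\PP_c(\R^n)$. Take independent
  pairs $(X_i,Y_i)$ with law $\gamma$, independent of the $\xi_i$, and put
  $Z'_i\eqdef R(Y_i,\xi_i)$ and $S\eqdef\frac1N\sum_i|Z_i-Z_i'|$. We
  use~\eqref{eq:convex}, the symmetry in the indices, and Theorem~\ref{thm:plans}
  for the plan $\frac1N\sum_i\delta_{(Z_i,Z_i')}$, which need not be optimal. This
  gives
  \begin{align*}
    \Delta_{\tilde v}(\gamma)&\le\EE\,W_U(k_1(Z),k_1(Z'))\\
    &=\EE\,\frac1N\sum_iW_U(k_i(Z),k_i(Z'))\le2n\,\EE\,\omega(S).
  \end{align*}
  Either $S=0$ or $S\ge h$, so $\omega(S)\le S\,\omega(h)/h$. By~\eqref{eq:rounding}
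  and Lemma~\ref{lem:basic},
  \begin{equation*}
    \WW(\tilde v[\mu],\tilde v[\nu])\le\Delta_{\tilde v}(\gamma)
    \le2n^{3/2}\,\frac{\omega(h)}h\,W(\mu,\nu).
  \end{equation*}

  \medskip\noindent
  \textbf{Step 3: the error.}
  Fix $\mu\in\PP(Q)$, and let $I$ be uniform in $\{1,\dots,N\}$ and independent of
  the other variables. By~\eqref{eq:convex} and symmetry,
  \begin{equation}
    \label{eq:error}
    \int W_U(\beta^\mu_x,\kappa^\mu_x)\dd\mu(x)
    \le\EE\,W_U\big(k_I(Z),\kappa^\mu_{X_I}\big).
  \end{equation}
  For each $z$ in the finite set $\Lambda^N$, choose an optimal plan $\gamma_z$
  between $\lambda(z)$ and $\mu$. Conditionally on all the previous variables, draw
  $X'$ from the conditional law of $\gamma_Z$ given that the first coordinate is
  $Z_I$. Then, given $Z$, the pair $(Z_I,X')$ has law $\gamma_Z$. In particular
  $X'$ has law $\mu$, and
  \begin{equation*}
    \EE\,|Z_I-X'|=\EE\,W(\lambda(Z),\mu)\le\frac{\sqrt n}m+\delta_N.
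  \end{equation*}
  Theorem~\ref{thm:plans} for the plans $\gamma_z$ and Jensen's inequality give
  \begin{equation*}
    \EE\,W_U\big(k_I(Z),\kappa^\mu_{X'}\big)
    \le2n\,\omega\Big(\frac{\sqrt n}m+\delta_N\Big).
  \end{equation*}
  The law of $(X',X_I)$ belongs to $\TT(\mu,\mu)$, so a second application of
  Theorem~\ref{thm:plans} gives
  \begin{equation*}
    \EE\,W_U\big(\kappa^\mu_{X'},\kappa^\mu_{X_I}\big)
    \le2n\,\omega\Big(\frac{2\sqrt n}m+\delta_N\Big).
  \end{equation*}
  By the triangle inequality and~\eqref{eq:modulus}, the right-hand side
  of~\eqref{eq:error} is at most $C\omega(1/m)$. We conclude by~\eqref{eq:dQ}.
\end{proof}

\begin{corollary}
  \label{cor:holder}
  Let $\tilde u$ have modulus $Ht^\alpha$ on $Q$, with $0<\alpha<1$, and set
  $\vartheta\eqdef\frac{\alpha}{(n+1)(1-\alpha)}$. There are $C$ and $L_0$,
  depending only on $n,\alpha,H$, such that for $L\ge L_0$
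  \begin{equation*}
    E(\tilde u,L)\le\begin{cases}
      C\,L^{-\vartheta}&\text{if }n\ge3,\\
      C\,L^{-\vartheta}(\log L)^{\alpha/3}&\text{if }n=2.
    \end{cases}
  \end{equation*}
\end{corollary}

\begin{proof}
  Apply Theorem~\ref{thm:jackson} with the largest $m$ such that
  $CHh^{\alpha-1}\le L$.
\end{proof}

\section{Optimality of the Rate}
\label{sec:lower}

In this section we prove lower bounds that match Theorem~\ref{thm:jackson} up to
constants for $n\ge3$, and up to the logarithm for $n=2$. Both are obtained by
averaging over a discrete cube, a standard device in the nonlinear geometry of
Banach spaces~\cite{BL}. We first place such a cube in $\PP(Q)$.

Fix an integer $m\ge1$, and set $N\eqdef m^n$, $h\eqdef m^{-(n+1)}$ and
$r\eqdef1/(8m)$. Divide $Q$ into $N$ cubes of side $1/m$, with centers
$o_1,\dots,o_N$. For $\sigma\in\{-1,1\}^N$ define
\begin{equation*}
  x_i^\sigma\eqdef o_i+\sigma_ire_1,\qquad
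  \mu_\sigma\eqdef\frac1N\sum_i\delta_{x_i^\sigma}.
\end{equation*}
For any $\sigma,\sigma'$, the unique atom of $\mu_{\sigma'}$ nearest to
$x_i^\sigma$ is $x_i^{\sigma'}$. Hence $x_i^\sigma\mapsto x_i^{\sigma'}$ induces
the only optimal plan. If $\sigma^i$ denotes $\sigma$ with the $i$-th sign reversed,
then
\begin{equation}
  \label{eq:neighbors}
  W(\mu_\sigma,\mu_{\sigma^i})=h/4.
\end{equation}
To read the signs from an arbitrary measure, put
\begin{align*}
  \varphi_i(x)&\eqdef(r-|x-o_i-re_1|)^+-(r-|x-o_i+re_1|)^+,\\
  g_i(\mu)&\eqdef\sat\Big(\frac8h\int\varphi_i\dd\mu\Big).
\end{align*}
Then $g_i(\mu_\sigma)=\sigma_i$. The $2N$ cones above are based on disjoint open
balls, so $\sum_i\pm\varphi_i$ is $1$-Lipschitz for every choice of signs. By
duality,
\begin{equation}
  \label{eq:g}
  \sum_i|g_i(\mu)-g_i(\nu)|\le\frac8h\,W(\mu,\nu).
\end{equation}
In this section $\EE$ is the average over $\sigma$. Every real function $G$ of
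$\sigma$ satisfies
\begin{equation}
  \label{eq:flip}
  \abs{\EE[\sigma_iG(\sigma)]}\le\frac12\,\EE\,|G(\sigma)-G(\sigma^i)|.
\end{equation}

\begin{theorem}
  \label{thm:lower}
  Let $n\ge1$ and let $\omega$ be a modulus. There are a compact control set $U$
  and a measure control $\tilde u$ with modulus $\omega$ on $Q$ such that, for
  every integer $m\ge1$ and $h=m^{-(n+1)}$,
  \begin{equation*}
    E(\tilde u,L)\ge\frac1{16}\,\omega\Big(\frac1m\Big)
    \qquad\text{whenever}\quad L<\frac{\omega(h)}{2h}.
  \end{equation*}
  In particular, for $\omega(t)=t^\alpha$ with $0<\alpha<1$, there is $c>0$ such
  that $E(\tilde u,L)\ge cL^{-\vartheta}$ for all $L\ge1$.
\end{theorem}

\begin{proof}
  Let $U\eqdef\PP(Q)$ with the metric $d_U\eqdef\omega\circ W$, and let
  $\tilde u[\mu]\eqdef\mu\otimes\delta_{\Pi_\#\mu}$. Then $U$ is compact and
  $\tilde u$ has modulus $\omega$ on $Q$. Since $|g_i|\le1$,
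  \eqref{eq:g} and~\eqref{eq:modulus} give, for $u,u'\in U$,
  \begin{equation}
    \label{eq:g-omega}
    |g_i(u)-g_i(u')|\le\frac{8\,d_U(u,u')}{\omega(h)},\qquad
    \frac1N\sum_i|g_i(u)-g_i(u')|\le\frac{8\,d_U(u,u')}{\omega(1/m)}.
  \end{equation}

  Let $\tilde v$ be $\WW$-Lipschitz with constant $L$, and suppose that
  $d_Q(\tilde u,\tilde v)\le\omega(1/m)/16$. Denote by $P_\sigma$ the marginal of
  $\tilde v[\mu_\sigma]$ on $U$, and put $G_i(\sigma)\eqdef\int g_i\dd P_\sigma$.
  By Lemma~\ref{lem:basic} and~\eqref{eq:neighbors},
  \begin{equation*}
    \int d_U(u,\mu_\sigma)\dd P_\sigma(u)\le\frac{\omega(1/m)}{16},\qquad
    W_U(P_\sigma,P_{\sigma^i})\le\frac{Lh}4.
  \end{equation*}
  Hence~\eqref{eq:g-omega} yields
  \begin{equation*}
    \frac1N\sum_i|G_i(\sigma)-\sigma_i|\le\frac12,\qquad
    |G_i(\sigma)-G_i(\sigma^i)|\le\frac{2Lh}{\omega(h)}.
  \end{equation*}
  Using~\eqref{eq:flip}, we find
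  $\frac12\le\frac1N\sum_i\EE[\sigma_iG_i(\sigma)]\le Lh/\omega(h)$, which proves
  the first claim. For the second, take the least $m$ such that
  $m^{(n+1)(1-\alpha)}>2L$.
\end{proof}

The control set just used is infinite dimensional. For $\alpha=1/2$, where
$\vartheta=1/(n+1)$, an interval is enough, because the information on $\mu$ can be
spread over the state variable. As in the examples of~\cite{JL}, we exploit the
difference between the $\ell^1$ and $\ell^2$ norms.

\begin{theorem}
  \label{thm:scalar}
  Let $n\ge1$ and $U=[-1,1]$. For every $m=2^k$, $k\ge1$, there is a measure
  control $\tilde u_m$ with modulus $12\sqrt t$ on $Q$ such that
  \begin{equation*}
    E(\tilde u_m,L)\ge\frac1{128\sqrt m}\qquad\text{whenever}\quad L<m^{(n+1)/2}.
  \end{equation*}
  In particular, there is $c>0$ such that
  $\sup_mE(\tilde u_m,L)\ge cL^{-1/(n+1)}$ for all $L\ge1$.
\end{theorem}

\begin{proof}
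  Since $N$ is a power of two, there is an $N\times N$ matrix $(H_{ji})$ with
  entries $\pm1$ such that $N^{-1/2}(H_{ji})$ is orthogonal. Define
  \begin{align*}
    \psi_j(x)&\eqdef\min\big\{1,(2-|x-o_j|/r)^+\big\},&
    p_j(\mu)&\eqdef\int\psi_j\dd\mu,\\
    z_j(\mu)&\eqdef\sat\Big(N^{-1/2}\sum_iH_{ji}\,g_i(\mu)\Big),&
    w_j(\mu)&\eqdef\frac1{\max\{1,Np_j(\mu)\}},
  \end{align*}
  and let $\tilde u_m[\mu]$ have kernel $x\mapsto\delta_{b_m(x,\mu)/\sqrt m}$, where
  \begin{equation*}
    b_m(x,\mu)\eqdef\sum_j\psi_j(x)\,w_j(\mu)\,z_j(\mu).
  \end{equation*}
  The $\psi_j$ are $8m$-Lipschitz and have disjoint supports. Thus $|b_m|\le1$ and
  $\sum_jp_jw_j\le1$. Moreover $p_jw_j\le1/N$.

  \medskip\noindent
  \textbf{Step 1: the modulus.}
  Let $\gamma$ be optimal between $\mu$ and $\nu$, and put $t\eqdef W(\mu,\nu)$ and
  $d_j\eqdef\int|\psi_j(x)-\psi_j(y)|\dd\gamma$. Then $\sum_jd_j\le16mt$, and
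  \begin{equation*}
    p_j(\mu)\,|w_j(\mu)-w_j(\nu)|
    \le Np_j(\mu)\,w_j(\mu)\,w_j(\nu)\,|p_j(\mu)-p_j(\nu)|\le d_j.
  \end{equation*}
  Hence $\int|\psi_j(x)w_j(\mu)-\psi_j(y)w_j(\nu)|\dd\gamma\le2d_j$. By the
  Cauchy--Schwarz inequality,
  \begin{equation}
    \label{eq:b}
    \begin{split}
    &\int|b_m(x,\mu)-b_m(y,\nu)|\dd\gamma\\
    &\qquad\le2\sum_jd_j
    +\Big(\sum_jp_j(\nu)w_j(\nu)\,|z_j(\mu)-z_j(\nu)|^2\Big)^{1/2}.
    \end{split}
  \end{equation}
  By orthogonality and~\eqref{eq:g}, the last sum is at most
  \begin{equation*}
    \frac1N\sum_i|g_i(\mu)-g_i(\nu)|^2\le\frac2N\sum_i|g_i(\mu)-g_i(\nu)|\le16mt.
  \end{equation*}
  The left-hand side of~\eqref{eq:b} is therefore bounded by
  $\min\{2,32mt+4\sqrt{mt}\}\le12\sqrt{mt}$. Dividing by $\sqrt m$ and using
  Lemma~\ref{lem:basic}, we obtain the modulus $12\sqrt t$.

  \medskip\noindent
  \textbf{Step 2: the lower bound.}
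  Let $S_j(\sigma)\eqdef N^{-1/2}\sum_iH_{ji}\sigma_i$, so that
  $b_m(x_j^\sigma,\mu_\sigma)=\sat S_j(\sigma)$. We have $\EE S_j^2=1$,
  $\EE S_j^4\le3$, and $s\sat(s)\ge s^2-s^4/4$ for all $s\in\R$. Thus
  $\EE[S_j\sat S_j]\ge1/4$.

  Let $\tilde v$ be $\WW$-Lipschitz with constant $L$, and suppose that
  $d_Q(\tilde u_m,\tilde v)\le1/(128\sqrt m)$. Put
  \begin{equation*}
    B_j(\sigma)\eqdef\sat\Big(\sqrt m\int u\dd\beta^{\mu_\sigma}_{x_j^\sigma}(u)\Big).
  \end{equation*}
  By~\eqref{eq:dQ}, \eqref{eq:neighbors} and the equality case of
  Lemma~\ref{lem:basic},
  \begin{equation*}
    \frac1N\sum_j|B_j-\sat S_j|\le\frac1{128},\qquad
    \frac1N\sum_j|B_j(\sigma)-B_j(\sigma^i)|\le\frac{\sqrt m\,Lh}4.
  \end{equation*}
  The first bound gives $\frac1N\sum_j|B_j-\sat S_j|^2\le1/64$. By the
  Cauchy--Schwarz inequality and then~\eqref{eq:flip},
  \begin{equation*}
    \frac18\le\frac1N\sum_j\EE[S_jB_j]
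    =N^{-3/2}\sum_{i,j}H_{ji}\,\EE[\sigma_iB_j]
    \le\frac{\sqrt N}2\cdot\frac{\sqrt m\,Lh}4=\frac{L\sqrt h}8.
  \end{equation*}
  Hence $L\ge h^{-1/2}=m^{(n+1)/2}$. For the last claim, take the least $m=2^k$
  with $m^{(n+1)/2}>L$.
\end{proof}

The same construction shows why the supremum in $d_Q$ has to be restricted to a
bounded set of states.

\begin{corollary}
  \label{cor:global}
  Let $n\ge1$ and $U=[-1,1]$. There is a measure control $\tilde u$, with
  $\WW(\tilde u[\mu],\tilde u[\nu])\le12\sqrt{W(\mu,\nu)}$ on all of $\PP_c(\R^n)$,
  such that every $\WW$-Lipschitz control $\tilde v$ satisfies
  $\sup_{\mu\in\PP_c(\R^n)}\WW(\tilde u[\mu],\tilde v[\mu])\ge1/128$.
\end{corollary}

\begin{proof}
  For $m=2^k$ choose maps $A_m(x)=(x-a_m)/m$ such that the cubes $A_m^{-1}(Q)$ are
  pairwise disjoint. Let $\tilde u[\mu]$ have kernel $x\mapsto\delta_{b(x,\mu)}$,
  where $b(x,\mu)\eqdef\sum_mb_m(A_mx,(A_m)_\#\mu)$. As $m$ and $j$ vary, the
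  functions $\psi_j\circ A_m$ are $8$-Lipschitz with disjoint supports, and every
  signed sum of the functions $m\,\varphi_i\circ A_m$ is $1$-Lipschitz. So
  \eqref{eq:b} holds for $b$ with both sums extended over all $m$, and each of these
  sums is at most $16t$. This gives the bound $12\sqrt t$.

  Suppose that $\tilde v$ has Lipschitz constant $L$ and lies within $1/128$ of
  $\tilde u$. Repeat Step~2 for the measures $(A_m^{-1})_\#\mu_\sigma$, omitting the
  factor $\sqrt m$ in $B_j$. Neighboring measures are now at distance $1/(4N)$, so
  we obtain $\frac18\le\frac{\sqrt N}2\cdot\frac L{4N}$. Thus $L\ge m^{n/2}$ for
  every $m=2^k$, which is impossible.
\end{proof}

\section{Closure of the Lipschitz Measure Controls}
\label{sec:closure}

In this section we characterize the approximable controls, and we show that most
$\WW$-continuous controls are not among them.

\begin{theorem}
  \label{thm:closure}
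  Assume $n\ge2$. For a measure control $\tilde u$ the following are equivalent.
  \begin{enumerate}[label=\textup{(\roman*)}]
    \item $\tilde u$ is approximable.
    \item $\tilde u$ is uniformly $\WW$-continuous on $Q$.
    \item $AW(\tilde u[\mu_k],\tilde u[\mu])\to0$ whenever $\mu_k\to\mu$ in $\PP(Q)$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Theorem~\ref{thm:jackson} shows that (ii) implies (i), and
  Theorem~\ref{thm:plans} that (ii) implies (iii).

  Assume (i). Apply Theorem~\ref{thm:plans} to the controls with Lipschitz constant
  $L$, along an optimal plan. With~\eqref{eq:Delta-dQ} and Lemma~\ref{lem:basic},
  we get
  \begin{equation*}
    \WW(\tilde u[\mu],\tilde u[\nu])\le2nL\,W(\mu,\nu)+2E(\tilde u,L)
  \end{equation*}
  for all $\mu,\nu\in\PP(Q)$ and $L>0$. This gives (ii).

  Assume (iii), and suppose that (ii) fails. Then there are $\varepsilon>0$ and
  $\mu_k,\nu_k\in\PP(Q)$ with $W(\mu_k,\nu_k)\to0$ and
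  $\WW(\tilde u[\mu_k],\tilde u[\nu_k])\ge\varepsilon$. By compactness we may assume
  that both sequences converge to some $\mu$. Let $\gamma_k$ be optimal between
  $\mu_k$ and $\nu_k$. By (iii) there are $\gamma_k'\in\TT(\mu,\mu_k)$ and
  $\gamma_k''\in\TT(\nu_k,\mu)$ along which both $c$ and $\Delta_{\tilde u}$ tend to
  zero. Glue $\gamma_k',\gamma_k,\gamma_k''$, and let $\eta_k\in\TT(\mu,\mu)$ be the
  law of the two end points. Then $c(\eta_k)\to0$, and Lemmas~\ref{lem:basic}
  and~\ref{lem:Lusin} give
  \begin{equation*}
    \varepsilon\le\Delta_{\tilde u}(\gamma_k)\le
    \Delta_{\tilde u}(\gamma_k')+\Delta_{\tilde u}(\eta_k)+\Delta_{\tilde u}(\gamma_k'')
    \longrightarrow0,
  \end{equation*}
  a contradiction.
\end{proof}

For the counterexamples, suppose that $U$ contains two distinct points $u_\pm$.
After rescaling the metric we may assume $d_U(u_+,u_-)=2$. For $b\in[-1,1]$ set
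\begin{equation}
  \label{eq:rho}
  \rho(b)\eqdef\frac{1+b}2\,\delta_{u_+}+\frac{1-b}2\,\delta_{u_-},
  \qquad\text{so that}\quad W_U(\rho(b),\rho(b'))=|b-b'|.
\end{equation}

\begin{prop}
  \label{prop:nowhere}
  Assume that $n\ge2$ and that $U$ has at least two points. In the space of
  $\WW$-continuous measure controls, endowed with $d_Q$, the approximable controls
  form a closed set with empty interior.
\end{prop}

\begin{proof}
  The set is closed by definition. Put
  $s(\mu)\eqdef\iint|x-y|\dd\mu(x)\dd\mu(y)$, and let $\tilde u[\mu]$ have kernel
  $\rho(b(x,\mu))$, where
  \begin{equation*}
    b(x,\mu)\eqdef\int\sat\Big(\frac{x_1-y_1}{s(\mu)}\Big)\dd\mu(y)
  \end{equation*}
  if $s(\mu)>0$, and $b\eqdef0$ if $\mu$ is a Dirac mass.

  The function $s$ is $2$-Lipschitz, and
  $|\sat(a/s)-\sat(a'/s')|\le(|a-a'|+|s-s'|)/\min\{s,s'\}$ for $s,s'>0$. Hence,
  along an optimal plan,
  $\Delta_{\tilde u}(\gamma)\le4W(\mu,\nu)/\min\{s(\mu),s(\nu)\}$. This proves
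  $\WW$-continuity away from the Dirac masses. By antisymmetry
  $\int b(x,\nu)\dd\nu(x)=0$, so every $\tilde u[\nu]$ has marginal $\rho(0)$ on
  $U$. There is only one plan between $\delta_a$ and $\nu$, and therefore
  $\WW(\tilde u[\delta_a],\tilde u[\nu])=0$. Thus $\tilde u$ is $\WW$-continuous.

  Let $\gamma_\varepsilon$ be the plan that exchanges the two atoms of
  $\frac12(\delta_0+\delta_{\varepsilon e_1})$. The values of $b$ at these atoms
  are $-1/2$ and $1/2$. Hence $\Delta_{\tilde u}(\gamma_\varepsilon)=1$, while
  $c(\gamma_\varepsilon)=\varepsilon$.

  Now let $\tilde v$ be $\WW$-continuous and approximable. For $0<t\le1$ put
  $\tilde v_t\eqdef(1-t)\tilde v+t\tilde u$. This control is $\WW$-continuous,
  because convex combinations of optimal plans are optimal, and
  $d_Q(\tilde v_t,\tilde v)\le t\diam U$. By duality and
  Theorems~\ref{thm:closure} and~\ref{thm:plans},
  \begin{equation*}
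    \Delta_{\tilde v_t}(\gamma_\varepsilon)
    \ge t-\Delta_{\tilde v}(\gamma_\varepsilon)\longrightarrow t
    \qquad\text{as }\varepsilon\to0.
  \end{equation*}
  The same two theorems show that $\tilde v_t$ is not approximable.
\end{proof}

\section{Approximation on Atomless Measures}
\label{sec:atomless}

In the previous example, condition (iii) of Theorem~\ref{thm:closure} fails at a
Dirac mass. In this section we prove that, for a $\WW$-continuous control, it can
fail only at measures with atoms.

\begin{theorem}
  \label{thm:atomless}
  Assume $n\ge2$, and let $\tilde u$ be $\WW$-continuous.
  \begin{enumerate}
    \item If $\mu\in\PP(Q)$ is atomless and $\mu_k\to\mu$ in $\PP(Q)$, then
      $AW(\tilde u[\mu_k],\tilde u[\mu])\to0$.
    \item If $\mathcal K\subset\PP(Q)$ is a compact set of atomless measures, there
      are $\WW$-Lipschitz controls $\tilde v_k$ such that
      $\sup_{\mu\in\mathcal K}\WW(\tilde u[\mu],\tilde v_k[\mu])\to0$.
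  \end{enumerate}
\end{theorem}

\begin{proof}
  Fix an atomless $\mu\in\PP(Q)$ and $\varepsilon>0$.

  \medskip\noindent
  \textbf{Step 1: for a dense set of $\nu$, all optimal plans from $\mu$ to $\nu$
  are induced by maps.}
  We verify, for generic atoms, a criterion of the type used in~\cite{CT}. If
  $x\ne x'$, the function $y\mapsto|x-y|-|x'-y|$ is real analytic and nonconstant on
  the connected set $\R^n\setminus\{x,x'\}$. Its level sets are thus Lebesgue null.
  The diagonal is $\mu\otimes\mu$-null, so by Fubini's theorem almost every pair
  $(y,y')$ satisfies
  \begin{equation*}
    (\mu\otimes\mu)\big\{(x,x')\colon|x-y|-|x-y'|=|x'-y|-|x'-y'|\big\}=0.
  \end{equation*}
  For such a pair, every level set of $x\mapsto|x-y|-|x-y'|$ is $\mu$-null.

  The finitely supported $\nu$ whose pairs of distinct atoms all have this property
  are dense in $\PP(Q)$. Let $\gamma$ be optimal between $\mu$ and such a $\nu$, and
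  let $y\neq y'$ be atoms of $\nu$. By cyclical monotonicity, the points $x$ with
  both $(x,y)$ and $(x,y')$ in the support of $\gamma$ lie in a single level set.
  Hence $\gamma$ is induced by a map.

  \medskip\noindent
  \textbf{Step 2: one relaxed feedback works near $\mu$.}
  Choose a Lipschitz map $g\colon\R^n\to\PP(U)$ with
  $\int W_U(\kappa^\mu_x,g(x))\dd\mu\le\varepsilon$. To find one, approximate
  $\kappa^\mu$ by a kernel with finitely many values, shrink its level sets to
  compact sets, and interpolate by a Lipschitz partition of unity. For
  $\nu\in\PP(Q)$ define
  \begin{equation*}
    \Phi(\nu)\eqdef\int W_U(\kappa^\nu_y,g(y))\dd\nu(y)=\WW(\tilde u[\nu],\nu\otimes g).
  \end{equation*}
  Both arguments of $\WW$ depend weakly continuously on $\nu$, and the admissible
  plans are those concentrated on the closed set $\{x=y\}$. By compactness, $\Phi$
  is lower semicontinuous.

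  Take $\nu$ as in Step~1, and let $(X,A,Y,B)$ have as law an admissible plan for
  $\WW(\tilde u[\mu],\tilde u[\nu])$. Since $Y$ is a function of $X$, the
  conditional law of $A$ given $Y$ is $\EE[\kappa^\mu_X\mid Y]$. That of $B$ is
  $\kappa^\nu_Y$. By the triangle inequality and~\eqref{eq:convex},
  \begin{equation*}
    \Phi(\nu)\le\EE\,d_U(A,B)+\EE\,W_U(\kappa^\mu_X,g(Y)).
  \end{equation*}
  Taking the infimum over admissible plans, we obtain
  \begin{equation*}
    \Phi(\nu)\le\WW(\tilde u[\mu],\tilde u[\nu])+\varepsilon+\lip(g)\,W(\mu,\nu).
  \end{equation*}
  So $\Phi\le2\varepsilon$ on a dense subset of an open neighborhood $O$ of $\mu$ in
  $\PP(Q)$. By lower semicontinuity, $\Phi\le2\varepsilon$ on $O$.

  \medskip\noindent
  \textbf{Step 3: conclusion.}
  For $\nu\in O$, comparing both kernels with $g$ along an optimal plan gives
  $AW(\tilde u[\mu],\tilde u[\nu])\le(1+\lip(g))W(\mu,\nu)+3\varepsilon$. This
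  proves the first claim.

  For the second, cover $\mathcal K$ by finitely many such neighborhoods $O_l$, with
  corresponding maps $g_l$. Take a Lipschitz partition of unity $(\phi_l)$ on
  $\PP_c(\R^n)$ with $\phi_l=0$ on $\mathcal K\setminus O_l$, and set
  $\beta^\nu_x\eqdef\sum_l\phi_l(\nu)g_l(x)$. This kernel is Lipschitz in
  $(x,\nu)$, so it defines a $\WW$-Lipschitz control $\tilde v$.
  By~\eqref{eq:convex}, $\WW(\tilde u[\nu],\tilde v[\nu])\le2\varepsilon$ for all
  $\nu\in\mathcal K$.
\end{proof}

\section{The One-Dimensional Case}
\label{sec:line}

In this section we show that Theorem~\ref{thm:closure} fails for $n=1$. On the line,
a block of mass that moves entirely to one side can be rearranged without losing
optimality. We use this freedom to hide oscillations of the control from $\WW$.

\begin{theorem}
  \label{thm:line}
  Assume that $n=1$ and that $U$ has at least two points. There is a measure control
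  that is uniformly $\WW$-continuous on $Q$ and is not approximable.
\end{theorem}

\begin{proof}
  We use the notation~\eqref{eq:rho}. Let $X_\mu\colon(0,1)\to\R$ be the quantile
  function of $\mu$, so that $W(\mu,\nu)=\int_0^1|X_\mu-X_\nu|\dd s$. Dyadic
  rationals $s$ are ignored throughout.

  \medskip\noindent
  \textbf{Step 1: construction.}
  For $k\ge1$ set $J_k\eqdef2^k$ and $M_k\eqdef J_k^{2(J_k+1)}$. Then $2M_k$ divides
  $M_{k+1}$. Put $\lambda_1\eqdef1$ and $\lambda_{k+1}\eqdef\lambda_k/(2M_k)$. Let
  $\chi_k$ be nondecreasing and Lipschitz, equal to $0$ on $[0,\lambda_{k+1}]$ and
  to $1$ on $[2\lambda_{k+1},\infty)$.

  Fix $k$, and write $J=J_k$, $M=M_k$ and $R_j\eqdef J^{2j}$ for $1\le j\le J+1$.
  The intervals of level $k$ are $I_i\eqdef(\frac{i-1}M,\frac iM)$, $1\le i\le M$.
  Let $q_i(\mu)$ be the mean of $X_\mu$ on $I_i$, with $q_i\eqdef q_1$ for $i<1$ and
  $q_i\eqdef q_M$ for $i>M$. Define
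  \begin{equation*}
    \ell_{i,j}(\mu)\eqdef q_{i+R_j}(\mu)-q_{i-R_j}(\mu),\qquad
    \theta^\mu_k(s)\eqdef\frac1J\sum_{j=1}^J\chi_k(\ell_{i,j}(\mu))
    \quad\text{for }s\in I_i.
  \end{equation*}
  Each $q_i$ is Lipschitz in $\mu$, so there is a constant $C_k$ such that
  \begin{equation}
    \label{eq:theta-lip}
    \sup_s|\theta^\mu_k(s)-\theta^\nu_k(s)|\le C_k\,W(\mu,\nu).
  \end{equation}
  Let $r_k$ equal $1$ on the left half and $-1$ on the right half of each interval
  of level $k$. For $\tau\in\{1,2,\dots,\infty\}$ put
  \begin{equation*}
    b^\mu_\tau\eqdef\sum_{k<\tau}r_k\,\theta^\mu_k\prod_{l<k}(1-\theta^\mu_l).
  \end{equation*}
  As a function of the variables $\theta_k\in[0,1]$, this expression takes values in
  $[-1,1]$ and is affine in each variable. Hence
  \begin{equation}
    \label{eq:b-theta}
    |b^\mu_\tau-b^\nu_\tau|\le2\sum_{k<\tau}|\theta^\mu_k-\theta^\nu_k|.
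  \end{equation}
  On an interval of level $k$, the function $b^\mu_k$ is constant and equals the
  mean of $b^\mu_\infty$. We define
  \begin{equation}
    \label{eq:u-line}
    \tilde u[\mu]\eqdef\int_0^1\delta_{X_\mu(s)}\otimes\rho(b^\mu_\infty(s))\dd s.
  \end{equation}

  \medskip\noindent
  \textbf{Step 2: an estimate independent of $W(\mu,\nu)$.}
  Fix $\mu$ and $\nu$. Call an interval $I$ \textsl{free} if
  $\sup_IX_\mu\le\inf_IX_\nu$ or $\sup_IX_\nu\le\inf_IX_\mu$. Let $D_k$ be the union
  of the intervals of level $k$ that are not free. We claim that
  \begin{equation}
    \label{eq:not-free}
    \int_{D_k}|\theta^\mu_k-\theta^\nu_k|\dd s\le\frac6{J_k}.
  \end{equation}
  Let $\mathcal B$ be the set of $i\in\{2,\dots,M-1\}$ such that $I_i$ is not free.
  If $a<a'$ are integers and $(a,a')$ meets $\mathcal B$, monotonicity of the
  quantile functions gives
  \begin{equation}
    \label{eq:interlace}
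    q_a(\mu)\le q_{a'}(\nu),\qquad q_a(\nu)\le q_{a'}(\mu).
  \end{equation}
  Call $i\in\mathcal B$ \textsl{good} if, for every $j\le J$, both
  $(i+R_j,i+R_{j+1})$ and $(i-R_{j+1},i-R_j)$ meet $\mathcal B$. For good $i$,
  \eqref{eq:interlace} yields $\ell_{i,j}(\mu)\le\ell_{i,j+1}(\nu)$ and
  $\ell_{i,j}(\nu)\le\ell_{i,j+1}(\mu)$. Since $\chi_k$ is nondecreasing with values
  in $[0,1]$, we get $|\theta^\mu_k-\theta^\nu_k|\le1/J$ on $I_i$.

  To count the other indices, fix $j$ and one of the two sides. Two elements of
  $\mathcal B$ that both fail the corresponding condition differ by at most $R_j$ or
  by at least $R_{j+1}$. So a block of $R_{j+1}$ consecutive integers contains at
  most $2R_j$ of them. As $R_{j+1}$ divides $M$, there are at most $2M/J^2$ in all.
  Summing over $j$ and the two sides, at most $4M/J$ elements of $\mathcal B$ are
  not good. The indices $1$ and $M$ contribute at most $2/M\le1/J$ to the integral.
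  This proves~\eqref{eq:not-free}.

  \medskip\noindent
  \textbf{Step 3: uniform continuity.}
  Let $\tau(s)$ be the first level at which the interval containing $s$ is free,
  with $\tau(s)=\infty$ if there is none. The set $\{\tau<\infty\}$ is the disjoint
  union of the maximal free intervals.

  On such an interval $I$, couple the corresponding parts of~\eqref{eq:u-line} for
  $\mu$ and $\nu$ so that their marginals on $U$ are optimally coupled. The cost in
  $U$ is $\abs{\int_I(b^\mu_\infty-b^\nu_\infty)\dd s}
  =\int_I|b^\mu_\tau-b^\nu_\tau|\dd s$. Since $I$ is free, the cost in $\R$ is
  $\int_I|X_\mu-X_\nu|\dd s$, whatever the coupling. On $\{\tau=\infty\}$, couple
  equal values of $s$, optimally in $U$. The resulting plan has cost $W(\mu,\nu)$ in
  $\R$, so it is admissible. By~\eqref{eq:b-theta}, \eqref{eq:theta-lip}
  and~\eqref{eq:not-free},
  \begin{equation*}
    \WW(\tilde u[\mu],\tilde u[\nu])
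    \le\int_0^1\big|b^\mu_{\tau(s)}(s)-b^\nu_{\tau(s)}(s)\big|\dd s
    \le2\sum_{k\ge1}\min\big\{6\cdot2^{-k},\,C_kW(\mu,\nu)\big\}.
  \end{equation*}
  The right-hand side is a modulus evaluated at $W(\mu,\nu)$.

  \medskip\noindent
  \textbf{Step 4: $\tilde u$ is not approximable.}
  Let $\mu_k$ be uniform on the points $i\lambda_{k+1}$, $1\le i\le2M_k$, which lie
  in $[0,\lambda_k]$. Then $\theta^{\mu_k}_l=0$ for $l<k$ and $\theta^{\mu_k}_k=1$,
  so $b^{\mu_k}_\infty=r_k$. Thus $\tilde u[\mu_k]$ assigns $u_+$ and $u_-$
  alternately to consecutive atoms.

  Let $\tilde v$ be $\WW$-Lipschitz with constant $L$, and put $N\eqdef2M_{k+1}$.
  For a strictly increasing $x\in Q^N$, let $\beta_i(x)$ be the kernel of
  $\tilde v[\frac1N\sum_j\delta_{x_j}]$ at $x_i$. If $\max_i|x_i-x_i'|$ is less than
  half the smallest gap of $x$, then $x_i\mapsto x'_i$ induces the only optimal
  plan, and Lemma~\ref{lem:basic} gives
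  \begin{equation}
    \label{eq:monotone}
    \frac1N\sum_iW_U(\beta_i(x),\beta_i(x'))\le\frac LN\sum_i|x_i-x_i'|.
  \end{equation}
  Subdividing the segment from $x$ to $x'$, as in~\cite{CSS}, extends
  \eqref{eq:monotone} to all strictly increasing $x,x'\in Q^N$.

  Let $x$ list the atoms of $\mu_{k+1}$, and split the indices into $2M_k$
  consecutive groups of even size $M_{k+1}/M_k$. Let $x'$ vary among the strictly
  increasing points of $[0,\lambda_k]^N$, in such a way that its $p$-th group
  converges to the $p$-th atom of $\mu_k$. By Lemma~\ref{lem:basic}, the average of
  $\beta_i(x')$ over that group converges to the kernel of $\tilde v[\mu_k]$ at that
  atom. On the other hand, the kernels of $\tilde u[\mu_{k+1}]$ have average
  $\rho(0)$ over every group, while those of $\tilde u[\mu_k]$ are $\rho(\pm1)$.
  By~\eqref{eq:dQ}, \eqref{eq:convex} and~\eqref{eq:monotone},
  \begin{equation*}
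    1\le d_Q(\tilde u,\tilde v)+L\lambda_k+d_Q(\tilde u,\tilde v).
  \end{equation*}
  Letting $k\to\infty$, we conclude that $E(\tilde u,L)\ge1/2$ for every $L$.
\end{proof}

\appendix
\section*{Appendix}

We gather here the notation and the standard results on optimal transport used
above. General references are~\cite{AGS,Villani}.

\section{Plans and Wasserstein Distances}
\label{sec:Wasserstein}

For a Polish space $(X,d)$, let $\PP(X)$ be the set of Borel probability measures
and $\PP_c(X)$ the subset of those with compact support. The set $\TT(\mu,\nu)$
consists of the plans with marginals $\mu$ and $\nu$, and
\begin{equation*}
  c(\gamma)\eqdef\int d(x,y)\dd\gamma(x,y),\qquad
  W_X(\mu,\nu)\eqdef\min_{\gamma\in\TT(\mu,\nu)}c(\gamma).
\end{equation*}
We write $W$ for $W_{\R^n}$, with the Euclidean distance, and give $\R^n\times U$
the sum metric. If $X$ is compact, then $W_X$ metrizes weak convergence and $\PP(X)$
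is compact. By Kantorovich--Rubinstein duality, $W_X(\mu,\nu)$ is the supremum of
$\int\phi\dd(\mu-\nu)$ over $1$-Lipschitz functions $\phi$. Consequently, random
elements $\rho,\rho'$ of $\PP(U)$ satisfy
\begin{equation}
  \label{eq:convex}
  W_U(\EE\rho,\EE\rho')\le\EE\,W_U(\rho,\rho').
\end{equation}

Let $P,P'\in\PP_c(\R^n\times U)$ have first marginals $\mu,\nu$. A plan
$T\in\TT(P,P')$ is \textsl{admissible} if its marginal in the two state variables is
optimal between $\mu$ and $\nu$. Following~\cite{GGP,Piccoli},
\begin{equation*}
  \WW(P,P')\eqdef\inf\Big\{\int d_U(u,u')\dd T(x,u,y,u')\colon T\text{ admissible}\Big\}.
\end{equation*}

\begin{lemma}
  \label{lem:basic}
  Let $P=\mu\otimes\kappa$ and $P'=\nu\otimes\kappa'$.
  \begin{enumerate}
    \item For every optimal $\gamma\in\TT(\mu,\nu)$,
      $\WW(P,P')\le\int W_U(\kappa_x,\kappa'_y)\dd\gamma(x,y)$. Equality holds if
      $\gamma$ is the only optimal plan and is induced by an injective map, in
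      particular if $\mu=\nu$.
    \item $W_{\R^n\times U}(P,P')\le W(\mu,\nu)+\WW(P,P')$.
    \item The marginals of $P$ and $P'$ on $U$ are at distance at most $\WW(P,P')$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For the first inequality, integrate against $\gamma$ a measurable choice of optimal
  plans between $\kappa_x$ and $\kappa'_y$; see~\cite[Corollary~5.22]{Villani}. In
  the equality case, $x$ and $y$ determine each other under any admissible plan.
  Its conditional law given $(x,y)$ is then a plan between $\kappa_x$ and
  $\kappa'_y$, which gives the reverse inequality. The last two claims follow by
  using an admissible plan, or its marginal on $U\times U$, as a competitor.
\end{proof}

The next fact underlies the compactness criterion of~\cite{Eder} for the adapted
topology.

\begin{lemma}
  \label{lem:Lusin}
  Let $\mu\in\PP(Q)$ and let $\kappa\colon Q\to\PP(U)$ be Borel. If
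  $\eta_k\in\TT(\mu,\mu)$ and $c(\eta_k)\to0$, then
  $\int W_U(\kappa_x,\kappa_y)\dd\eta_k(x,y)\to0$.
\end{lemma}

\begin{proof}
  By Lusin's theorem, $\kappa$ is uniformly continuous on a compact set $K$ with
  $\mu(K)\ge1-\varepsilon$. The integral over $K\times K$ tends to zero by Markov's
  inequality, and the remainder is at most $2\varepsilon\diam U$.
\end{proof}

Finally, let $\delta_N$ be the supremum over $\mu\in\PP(Q)$ of
$\EE\,W(\frac1N\sum_{i=1}^N\delta_{X_i},\mu)$, where the $X_i$ are independent with
law $\mu$. There is $C$, depending only on $n$, such that
\begin{equation}
  \label{eq:empirical}
  \delta_N\le C\,N^{-1/n}\quad\text{if }n\ge3,\qquad
  \delta_N\le C\sqrt{\frac{1+\log N}N}\quad\text{if }n=2.
\end{equation}
These bounds are proved in~\cite{BobkovLedoux} for the distance between two
independent samples from an arbitrary law on $Q$. The form above follows from the
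convexity of $W$.

\end{document}
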